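# Long Horizons and Many Players: Nearly Horizon-Free Learning of Correlated Equilibria in Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic general-sum Markov games with $m$ players, $S$ states, $A$ actions per player and horizon $H$. The dynamics are stationary, and each player's total reward is at most $1$. Existing algorithms need a number of episodes that is either polynomial in $H$ or exponential in $m$. We give an algorithm that avoids both costs: it learns an $\epsilon$-correlated equilibrium from $\mathrm{poly}(m,S,A,1/\epsilon,\log H)$ episodes, without a simulator. The equilibrium uses memory, and we prove that this is necessary. With four states, two actions per player and $O(\log H)$ players, learning a *Markov* correlated equilibrium to accuracy $1/\mathrm{polylog}(H)$ takes $\Omega(H/\log\log H)$ episodes.

The proofs have three components: 1) reward-free exploration over a growing set of joint actions; 2) a cutting method that finds enforceable continuation values with few queries; 3) a game in which every Markov equilibrium must trace a long hidden path.

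## 1 Introduction

A basic question in reinforcement learning (RL) is whether a long horizon makes learning harder when the total reward of an episode is normalized to $1$ (Jiang and Agarwal, 2018). For one agent in a stationary tabular environment, it essentially does not. Zhang, Du and Ji (2020) showed that $\tilde O(S^2A/\epsilon^2)$ episodes suffice even to plan for every reward function, with $H$ entering only through logarithms.

With several agents there is a second difficulty, since $m$ players have $A^m$ joint actions. Applying reward-free exploration to the joint actions keeps the logarithmic dependence on $H$ but costs a factor $A^m$. V-learning and its relatives remove this factor for correlated equilibria (Jin et al., 2021; Song et al., 2022; Mao and Başar, 2023). However, they solve a separate learning problem at each step of the episode, so they pay a polynomial in $H$.

To our knowledge, it has been open whether both costs can be avoided at once. Stationarity helps a single agent because one estimated model serves all $H$ steps. In a large game the model cannot be estimated, and different steps may call for different joint actions.

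### 1.1 Our Contribution

We show that both costs can be avoided.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$. In any stationary Markov game satisfying Assumption 1, with probability at least $1-\delta$, Algorithm 1 outputs an $\epsilon$-correlated equilibrium after at most*
$$\frac{m^3A^3S^{12}}{\epsilon^5}\,\mathrm{polylog}\Big(\frac{mSAH}{\epsilon\delta}\Big)$$
*episodes.*

We also show that this is impossible if the equilibrium must be Markov, even when it may depend on the step.

**Theorem 2.** *For every sufficiently large $H$, there are an accuracy $\epsilon=\Theta(\log^{-8}H)$ and a family of stationary games satisfying Assumption 1, with $S=4$, $A=2$ and $m=O(\log H)$, such that the following holds. Any algorithm that outputs a Markov $\epsilon$-correlated equilibrium with probability at least $1/2$ on every game in the family needs $\Omega(H/\log\log H)$ episodes.*

Thus no bound of the form $\mathrm{poly}(m,S,A,1/\epsilon)\,H^{1-c}$ with $c>0$ holds for Markov correlated equilibria. The polynomial horizon dependence that Jiang and Agarwal asked about does occur in stationary tabular games, and allowing memory reduces it to a polylogarithmic one.

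Theorem 1 concerns samples only. Its planner is centralized and searches a grid of size exponential in $S$, and its exponents are not optimized. Its equilibrium reacts to observed deviations and need not be subgame perfect.

## 2 Related Work

| Result | Episodes | Output | Poly. in $m$ | Log $H$ |
|---|---|---|---|---|
| Liu et al. (2021) | $\tilde O(H^2S^2A^m/\epsilon^2)$ | Markov CE | No | No |
| Jin et al. (2021) | $\tilde O(H^3SA^2/\epsilon^2)$ | CE | Yes | No |
| Cui et al. (2023) | $\mathrm{poly}(H,m,S,A,1/\epsilon)$ | Markov CE | Yes | No |
| Theorem 1 | $\tilde O(m^3A^3S^{12}/\epsilon^5)$ | CE | Yes | Yes |
| Theorem 2 (lower bound) | $\Omega(H/\log\log H)$ | Markov CE | – | – |

**Table 1.** Learning a correlated equilibrium (CE). Earlier bounds are rescaled to rewards in $[0,1/H]$. They also cover non-stationary games, where a polynomial dependence on $H$ is necessary even for one player.

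**Dependence on the horizon.** Wang et al. (2020) and Zhang, Ji and Du (2021) obtained logarithmic dependence on $H$ for a single reward. The logarithm was later removed (Li, Wang and Yang, 2021; Zhang, Ji and Du, 2022; Zhou et al., 2026). Li and Yang (2023) extended horizon-free guarantees to games, by estimating the model at every joint action.

**Many players.** Daskalakis et al. (2023), Cui et al. (2023) and Wang et al. (2023) learn Markov correlated or coarse correlated equilibria at cost polynomial in $m$ and $H$. Daskalakis et al. also prove computational hardness for *stationary* Markov equilibria. Theorem 2 is a statistical bound and allows non-stationary policies. Nash equilibria need exponentially many queries already at $H=1$ (Babichenko, 2016), which is why we study correlated ones.

**Borrowed ideas.** Our sampler uses the soft truncation of Zhang, Du and Ji (2020), the $1/n$ bonus of Ménard et al. (2021), and the reach-and-return viewpoint of Zhang, Ji and Du (2022).

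Our planner follows Solan and Vieille (2002) in playing stage equilibria against threat values and punishing deviators. It finds stage equilibria by the method of Papadimitriou and Roughgarden (2008). Its cutting rule is a one-sided version of the method of Chen, Li and Yannakakis (2024) for contractions. Replacing a deadline by geometric phases is a standard device (Carr, 1998), and the slow variation of value functions is used by Zhang, Lee, Chen and Du (2024).

Our lower bound adapts the path embeddings of Hirsch, Papadimitriou and Vavasis (1989) and Rubinstein (2016).

## 3 Preliminaries

**Notations.** Inequalities between vectors are coordinatewise, $v_+$ is the positive part of $v$, and $\|\cdot\|$ is the sup norm. $\tilde O$ hides powers of $\log(mSAH/(\epsilon\delta))$. We assume $A,H\ge2$.

**Markov games.** An episode starts at a fixed state $s_1$ and lasts $H$ steps. At state $s$, the joint action $\mathbf a\in[A]^m$ produces an *outcome* $(r_1,\dots,r_m,s')$, consisting of rewards in $[0,1]$ and the next state. The law of the outcome is unknown and depends only on $(s,\mathbf a)$. The learner chooses joint actions and observes outcomes.

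**Assumption 1.** For every player $i$ and every way of playing, $\sum_{h=1}^H r_{i,h}\le1$ almost surely.

**Correlated equilibria.** A *mediator* observes past states and actions. At each step it draws a joint action and privately recommends to each player its own component. A *deviation* of player $i$ chooses an action from the current state, the current recommendation to $i$, and everything that happened at earlier steps.

The mediator is an *$\epsilon$-correlated equilibrium* if no deviation raises a player's expected total reward by more than $\epsilon$ while the others obey. In particular, it is then an $\epsilon$-coarse correlated equilibrium. It is *Markov* if each recommendation is a fresh draw from a distribution $\pi_h(\cdot\mid s_h)$.

**Experiments and queries.** An *experiment* $b$ is a state together with a distribution over joint actions. We write $\mathbb E_b$ for expectation over its outcome. A *strategy over* a set of experiments selects at each step, possibly using history and randomness, an experiment located at the current state.

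A *query* is a pair $(s,x)$, where $x=x_1\times\dots\times x_m$ is a product distribution. It creates $mA$ new experiments $[s,x,i,a]$, in which player $i$ plays $a$ and the others follow $x$. An *answer* supplies an outcome distribution for each of them, with expectation $\hat{\mathbb E}_b$. Repeated queries create distinct copies.

## 4 Technique Overview

The algorithm consists of a planner that makes queries and a sampler that answers them.

### 4.1 Planning Phase

Past queries give each player a *threat value*: the payoff to which the others know how to hold that player. Suppose we find a vector $w$ close to the threat value, and a stage equilibrium with continuation $w$ that pays at least $w$. If this holds for all players, obedience earns at least $w$ and deviation earns at most about $w$.

The payment must be accurate to order $1/H$, so direct iteration could take $\mathrm{poly}(H)$ rounds. Instead we choose $w$ so that any shortfall rules out a $1/(S+1)$ fraction of the possible threat values in a small box. After $\tilde O(S^2)$ shortfalls the threat value must have left the box. This happens rarely, because new queries only lower threat values. A random clock with $\tilde O(S^2/\epsilon^2)$ levels replaces the $H$ steps.

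We now state what the planner needs from the data. Let
$$\kappa=\epsilon/100,\qquad M=\big\lceil(mSAH/(\epsilon\delta))^{C}\big\rceil,\qquad \beta=2+\ln\big(6mM^2(M+1)^S/\delta\big),$$
where $C$ is a large absolute constant. For an experiment with $n(b)$ samples, put
$$p(b)=\min\{1,\ \beta/(\kappa\, n(b))\}.$$
If $n(b)=0$, then $p(b)=1$ and the estimate is arbitrary. Imagine that each use of $b$ rings an *alarm* independently with probability $p(b)$. Alarms do not affect play.

**Condition 1.** (1) Every answered experiment with $n(b)\ge1$ satisfies
$$\hat{\mathbb E}_b f\le\ln\mathbb E_b e^{f}+\beta/n(b)\tag{1}$$
for all $f=\theta r_i+v(s')$ with $i\in[m]$, $\theta\in\{0,\pm\kappa\}$ and $v\in[-1,1]^S$.

(2) Every strategy over the answered experiments rings an alarm during an episode with probability at most $4\kappa$.

### 4.2 Sampling Phase

The sampler explores until alarms are unlikely and then answers. The difficulty is that later experiments can make an old one much easier to repeat, so its answer stops being accurate enough. We show that this requires one of $O(S^2)$ monotone quantities to change by a factor of two. Restarting the planner $\tilde O(S^2)$ times therefore suffices.

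### 4.3 Lower Bound

Several players can start an audit at any step. A Markov mediator does not know who started it, so it must deter all of them. This forces the recommendations at step $h$ to encode the image of those at step $h+1$ under an unknown map. Every long approximate orbit of this map reaches far along a hidden path, while an episode reveals only $O(1)$ points of the path on average.

## 5 Algorithm and Proofs

Given experiments at every state, with estimates and counts, define $\hat U_{H+1}=0$ and
$$\hat U_h(s)=\max_{b\text{ at }s}\big\{p(b)+(1-p(b))\,\hat{\mathbb E}_b\hat U_{h+1}(s')\big\}.$$
Write $\hat U=\hat U_1(s_1)$. The *greedy strategy* selects a maximizer. Put
$$\zeta=\frac{\kappa}{16S},\qquad\Lambda=3S\ln(1+1/\zeta),\qquad\epsilon_1=\frac{\kappa}{4096\,S\Lambda}.$$

**Algorithm 1 (Main algorithm).** Start with a library containing one arbitrary experiment per state. Repeat the following *epoch*.

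1. Run the planner (Algorithm 2) from scratch. At each query:
   - Add its experiments to the library.
   - While $\hat U>\epsilon_1$ for the whole library with its current data, play one greedy episode and update the data.
   - Answer with the current empirical distributions. Keep a frozen copy of these answers and their counts.
2. Compute $\hat U$ for this epoch's experiments, using their frozen data. If $\hat U\le2\kappa$, output the planner's mediator and stop.

Let $N_q$ be the largest number of queries that one run of the planner can make. Every run queries every state.

**Lemma 1.** *With probability at least $1-\delta$, Algorithm 1 stops after $\tilde O(mAS^5N_q/\epsilon^2)$ episodes, and the answers in its last epoch satisfy Condition 1.*

**Lemma 2.** *Whatever the answers are, the planner stops, and $N_q=\tilde O(m^2A^2S^7/\epsilon^3)$. If the answers satisfy Condition 1, its output is an $\epsilon$-correlated equilibrium.*

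Theorem 1 follows from these two lemmas.

### 5.1 Sampling Phase: Proof of Lemma 1

Give each experiment an i.i.d. sequence of outcomes when it is created. For fixed $f$ and $n$, Markov's inequality shows that (1) holds for the first $n$ outcomes, with $\beta-2$ in place of $\beta$, except with probability $e^{2-\beta}$.

Take a union bound over the first $M$ experiments, all $n\le M$, all $i$ and $\theta$, and a $1/M$-net of vectors $v$. Both sides of (1) are $1$-Lipschitz in $v$. So, with probability at least $1-\delta/2$, (1) holds for every estimate formed while at most $M$ experiments and $M$ samples have been used. We work on this event and check below that these limits are never reached.

**Lemma 3.** *Suppose the estimates defining $\hat U$ satisfy (1). Then every strategy rings an alarm with probability at most $2\hat U$, and the greedy strategy does so with probability at least $\hat U/2$.*

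*Proof.* Write $p=p(b)$. If $p<1$, then $\beta/n(b)=\kappa p$, and (1) gives
$$\mathbb E_be^{\pm\hat U_{h+1}}\ge e^{\pm\hat{\mathbb E}_b\hat U_{h+1}}-3\kappa p.$$
Let $\psi(z)=1-e^{-z}$. By concavity, every $b$ at $s$ satisfies
$$\psi(\hat U_h(s))\ge p\psi(1)+(1-p)\psi(\hat{\mathbb E}_b\hat U_{h+1})\ge p/2+(1-p)\mathbb E_b\psi(\hat U_{h+1}).$$
By backward induction, every alarm probability is at most $2\psi(\hat U)\le2\hat U$.

For the convex function $\chi(z)=e^z-1$ and the greedy $b$, the same calculation gives $\chi(\hat U_h(s))\le2p+(1-p)\mathbb E_b\chi(\hat U_{h+1})$. So the greedy alarm probability is at least $\chi(\hat U)/2\ge\hat U/2$. ∎

Let $\gamma=1-1/H$. For a library $\mathcal L$, define two quantities in the true game:

- $\rho_{\mathcal L}(s)$ is the largest probability of visiting $s$ in an episode, among strategies over $\mathcal L$.
- $e_{\mathcal L}(s',s)$ is the smallest value of $\mathbb E[1-\gamma^{t}]$, where $t$ is the hitting time of $s$ from $s'$ and play continues indefinitely.

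Call an epoch with initial library $\mathcal L$ and final library $\mathcal L'$ *stable* if
$$\rho_{\mathcal L'}+\zeta\le2(\rho_{\mathcal L}+\zeta)\quad\text{and}\quad e_{\mathcal L'}\ge e_{\mathcal L}/2.$$
As the library grows, $\rho$ increases and $e$ decreases. Also $e(s,s)=0$, and $e(s',s)\in[1/H,1]$ for $s'\neq s$. So at most $S\log_2(1+1/\zeta)+S^2\log_2H$ epochs are unstable.

**Lemma 4.** *A stable epoch passes the test in step 2.*

*Proof.* Fix a state $s$ with $\rho':=\rho_{\mathcal L'}(s)\ge8\zeta$, and let $D=\lceil H/\Lambda\rceil$.

*Reaching $s$ early.* Let $a_n(s')$ be the largest probability, over $\mathcal L$, of hitting $s$ from $s'$ within $n$ transitions. Let $t_n$ be the least number with $a_n+\zeta\le t_n(a_{n-1}+\zeta)$.

With $s$ made absorbing, the Bellman operator is monotone, is positively homogeneous, and commutes with adding constants. Hence $t_n$ is non-increasing. Since $a_n$ increases with $n$, we have $\sum_n\ln t_n\le S\ln(1+1/\zeta)=\Lambda/3$, and so $\ln t_n\le\Lambda/(3n)$. The sum of $\ln t_n$ over $H-D<n<H$ is therefore at most $2/3<\ln2$. Consequently
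$$a_{H-D}(s_1)\ge\frac{\rho_{\mathcal L}(s)+\zeta}{2}-\zeta\ge\frac{\rho'}8.$$

*Repeating an experiment.* For $b$ at $s$, put $q_{\mathcal L}(b)=1/H+\gamma\,\mathbb E_be_{\mathcal L}(s',s)$. Playing $b$ and then returning optimally over $\mathcal L$ gives a return time $t$ with $\mathbb E[1-\gamma^t]=q_{\mathcal L}(b)$. It follows that $\mathbb E\min\{t,H\}\le2Hq_{\mathcal L}(b)$.

Let $k=\lceil1/(4\Lambda q_{\mathcal L}(b))\rceil$. By Markov's inequality, $k-1$ such returns take fewer than $D$ steps with probability at least $1/2$. So some strategy over $\mathcal L\cup\{b\}$ plays $b$ at least $k$ times with probability at least $\rho'/16$.

Now let $b$ be answered in this epoch, with frozen $p(b)$. When it was answered, Lemma 3 bounded every alarm probability by $2\epsilon_1$. Thus
$$\frac{\rho'}{32}\min\Big\{1,\frac{p(b)}{4\Lambda q_{\mathcal L}(b)}\Big\}\le2\epsilon_1.$$
Since $64\epsilon_1<8\zeta\le\rho'$, the minimum is less than $1$. Stability then gives
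$$p(b)\le512\,\Lambda\epsilon_1\,q_{\mathcal L'}(b)/\rho'.\tag{2}$$

*Summing over visits.* Take any strategy over this epoch's experiments, and extend it arbitrarily beyond step $H$. Let $h_1<h_2<\dots$ be its visits to $s$, with $h_k=\infty$ if there is no $k$-th visit. Given play up to the choice of $b_{h_k}$, the expectation of $\gamma^{h_k}-\gamma^{h_{k+1}}$ is at least $\gamma^{h_k}q_{\mathcal L'}(b_{h_k})$. Telescoping and using $\gamma^H\ge1/4$,
$$\mathbb E\sum_{k:\,h_k\le H}q_{\mathcal L'}(b_{h_k})\le4\rho'.$$
By (2), an alarm rings at $s$ with probability at most $2048\Lambda\epsilon_1$.

The states with $\rho_{\mathcal L'}<8\zeta$ are visited with total probability at most $8S\zeta$. Every alarm probability is therefore at most $8S\zeta+2048S\Lambda\epsilon_1=\kappa$, and Lemma 3 gives $\hat U\le2\kappa$. ∎

So there are $\tilde O(S^2)$ epochs, and the library has size at most $N_{\rm lib}=\tilde O(mAS^2N_q)$.

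To count episodes, let $Z_k=\min\{1,\sum_hp(b_h)\}$ in episode $k$, using the counts at its start. By Lemma 3, $\mathbb E[Z_k\mid\text{past}]\ge\epsilon_1/2$. For $n\ge1$ we have $\min\{1,t/n\}\le\log_2(1+t/n)$. Summing this along the counts of each experiment gives
$$\sum_kZ_k\le N_{\rm lib}(\beta/\kappa)(1+\log_2M).$$
The process $\exp\big(\sum_k(\tfrac12\mathbb E[Z_k\mid\text{past}]-Z_k)\big)$ is a supermartingale, so it stays below $2/\delta$ with probability at least $1-\delta/2$. The number of episodes is then
$$O\Big(\frac{N_{\rm lib}\,\beta\log M}{\kappa\epsilon_1}\Big)=\tilde O\Big(\frac{mAS^5N_q}{\epsilon^2}\Big).$$

By the bound on $N_q$ in Lemma 2, which holds for arbitrary answers, the numbers of experiments and samples are at most a fixed polynomial in $mSAH/(\epsilon\delta)$ times $\log^2M$. For large $C$ they stay below $M/2$. Finally, Lemma 3 shows that any accepted epoch satisfies Condition 1. ∎

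### 5.2 Planning Phase: Proof of Lemma 2

#### 5.2.1 The clock

Let $J=\lceil(3S\lceil\log_2H\rceil/\kappa)^2\rceil$. Halve $H$ repeatedly, rounding up, until the result is at most $2J$. Call the resulting numbers $H=N_K>\dots>N_0$.

Block $0$ consists of the last $N_0$ steps of the episode. It owns the *levels* $1,\dots,N_0$, each with rate $\lambda_j=1$. Block $k\ge1$ consists of the $n_k=N_k-N_{k-1}$ steps just before block $k-1$, so $J\le n_k\le N_{k-1}$. It owns the next $J$ levels, each with rate $\lambda_j=J/n_k$. The total number of levels is $\bar J=N_0+KJ=\tilde O(S^2/\epsilon^2)$.

The level $j_h$ starts each block at the highest level of that block, and $j_{H+1}=0$. After step $h$, a coin lands heads with probability $\lambda_{j_h}$. Within a block, heads lowers the level by one, unless it is already the lowest level of the block.

Let $\tilde j_h=j_h-1$ on heads and $\tilde j_h=j_h$ on tails. The *correction* at step $h$ is $\mu_h=|j_{h+1}-\tilde j_h|$. It vanishes in block $0$. In any other block the corrections sum to at most $|X-J|+2$, where the number of heads $X$ is binomial with mean $J$. Hence
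$$\frac SJ\,\mathbb E\sum_h\mu_h\le\frac{3KS}{\sqrt J}\le\kappa.\tag{3}$$
Set $\eta=\kappa/(4\bar J)$ and $\xi=\kappa/(H(A+2))$.

#### 5.2.2 Stage equilibria and threats

For a query $(s,x)$ and $c\in[0,1]^S$, write $q_i(x,a;c)=\hat{\mathbb E}_{[s,x,i,a]}[r_i+c(s')]$. Given vectors $c_1,\dots,c_m$, a distribution $\sigma$ over queries at $s$ is a *stage equilibrium* if
$$\sum_x\sigma(x)\,x_i(a)\big(q_i(x,a';c_i)-q_i(x,a;c_i)\big)\le\xi\quad\text{for all }i,a,a'.\tag{4}$$
Lemma 9 in the appendix finds one with $\tilde O(mA^2)$ queries. Define
$$u_i(\sigma;c)=\sum_{x,a}\sigma(x)x_i(a)q_i(x,a;c),\qquad d_i(\sigma;c)=\max_a\sum_x\sigma(x)q_i(x,a;c).$$
Summing (4) over $a$ gives $d_i(\sigma;c_i)\le u_i(\sigma;c_i)+A\xi$.

Let $\mathcal C(s)$ be the set of stage equilibria found so far at $s$. We suppress the player index where possible. Define
$$(Tc)(s)=\min\big(\{1\}\cup\{d(\sigma;c):\sigma\in\mathcal C(s)\}\big).$$
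This map sends $[0,1]^S$ to itself and satisfies $Tc-Tc'\le\|(c-c')_+\|$. The *threat values* $y_j=y_j(\mathcal C)$ are defined by
$$y_0=0,\qquad y_j=T\big((1-\lambda_j)y_j+\lambda_jy_{j-1}\big).\tag{5}$$
Each is the fixed point of a monotone contraction. By induction on $j$, each decreases as $\mathcal C$ grows.

**Lemma 5.** *Let $\tau_j=\sum_{l\le j}1/\lambda_l$. Then $0\le y_j-y_{j-1}\le S/(\lambda_j\tau_j)$. Outside block $0$, this bound is at most $S/J$.*

*Proof.* Let $\Delta_j=y_j-y_{j-1}$. The arguments of $T$ in (5) at levels $j$ and $j-1$ differ by $(1-\lambda_j)\Delta_j+\lambda_{j-1}\Delta_{j-1}$. For either sign this gives
$$\lambda_j\|(\pm\Delta_j)_+\|\le\lambda_{j-1}\|(\pm\Delta_{j-1})_+\|.$$
Since $\Delta_1\ge0$, all $\Delta_j$ are nonnegative, and $\tau_j\lambda_j\|\Delta_j\|\le\sum_{l\le j}\|\Delta_l\|\le S$. In block $k\ge1$ we have $\tau_j\ge N_{k-1}\ge n_k$, so $\lambda_j\tau_j\ge J$. ∎

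#### 5.2.3 The planner

To *open a box* at level $j$, a player sets $B=[y_j-\eta,\,y_j]\cap[0,1]^S$, using the current $y_j$. It also takes a $\xi$-net $G\subseteq B$ with at most $(1+1/\xi)^S$ points.

The *sector* of $s$ at $w$ is $\{g:\ g(s)-w(s)=\|(g-w)_+\|\}$. A point $w\in B$ is *balanced* if each of its sectors contains at least $|G|/(S+1)$ points of $G$. Lemma 10 shows that a balanced point exists.

**Algorithm 2 (Planner).** Start with $\mathcal C$ empty. For $j=1,\dots,\bar J$, every player opens a box, and the following *round* is repeated.

1. Every player whose current $y_j$ has left its box opens a new one.
2. Every player chooses a balanced point $w$, and sets $v=y_{j-1}(\mathcal C)$ and $c=(1-\lambda_j)w+\lambda_jv$.
3. At every state $s$, compute a stage equilibrium $\sigma(s)$ for these vectors $c$, and add it to $\mathcal C(s)$.
4. A player *fails* if $u(\sigma(s);c)<w(s)-(A+2)\xi$ at some $s$. It then deletes the sector of one such $s$ from its set $G$.
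5. If nobody fails, record $(w_j,v_j,c_j,\sigma_j)=(w,v,c,\sigma)$ and go to the next level.

**Number of queries.** We first show that $G$ is nonempty in step 2. Let $y\in B$ be the current $y_j$, and let $g$ be a point of the original net within $\xi$ of $y$. Consider an earlier failure in this box, with data $w,v,c,\sigma,s$. The current $y_{j-1}$ is at most $v$, and $\sigma(s)\in\mathcal C(s)$. So (5) gives
$$y(s)\le d(\sigma(s);c)+\|(y-w)_+\|<w(s)-2\xi+\|(y-w)_+\|.$$
Hence $g(s)-w(s)<\|(g-w)_+\|$, and $g$ was not deleted.

Each failure deletes at least a $1/(S+1)$ fraction of $G$. So a box sees at most $1+(S+1)S\ln(1+1/\xi)=\tilde O(S^2)$ failures.

To count boxes, follow $\sum_sy_j(s)$ at the current level. It starts at $0$, never becomes negative, and increases only when $j$ does. By Lemma 5, its total increase is at most
$$S^2\sum_j\frac{\tau_j-\tau_{j-1}}{\tau_j}\le S^2(1+\ln H).$$
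Leaving a box requires it to drop by more than $\eta$. So each player opens at most $\bar J+S^2(1+\ln H)/\eta=\tilde O(S^4/\epsilon^3)$ boxes.

There are therefore $\tilde O(mS^6/\epsilon^3)$ rounds, each with $\tilde O(SmA^2)$ queries. This proves the bound on $N_q$.

**The mediator.** Let $\bar y_j$ be the final threat values, and put $\bar c_j=(1-\lambda_j)\bar y_j+\lambda_j\bar y_{j-1}$. The mediator runs the clock. While everyone has obeyed, it draws $x\sim\sigma_{j_h}(s_h)$ and recommends a draw from $x$.

After the first disobedience it punishes that player $i$ for the rest of the episode, breaking ties arbitrarily. At each step it takes the $\sigma\in\mathcal C(s_h)$ minimizing $d_i(\sigma;\bar c_{j_h})$ and draws $x\sim\sigma$. It recommends a draw from $x_{-i}$ to the others and a fixed action to $i$.

#### 5.2.4 From estimates to the true game

**Lemma 6.** *Assume Condition 1. Fix a player $i$, a sign $\varsigma\in\{\pm1\}$, and a strategy over the answered experiments. Condition on play up to the choice of $b_{h_0}$. Let $h_1\in(h_0,H+1]$ be a stopping time, decided before $b_{h_1}$ is chosen.*

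*For $h_0\le h<h_1$, let $c_h\in[0,1]^S$ be known when $b_h$ is chosen, and set $Q_h=\hat{\mathbb E}_{b_h}[r_i+c_h(s')]$. Let $Q_{h_1}\in[0,1]$ be known at the stopping time. Let $\mathcal F_h$ be the history through the outcome of step $h$. Suppose that for $h_0\le h<h_1$,*
$$\varsigma\big(\mathbb E[Q_{h+1}\mid\mathcal F_h]-c_h(s_{h+1})\big)\ge-e_h,$$
*where $e_h\ge0$ is $\mathcal F_h$-measurable. Then*
$$\varsigma\,\mathbb E\Big[\sum_{h_0\le h<h_1}r_{i,h}+Q_{h_1}-Q_{h_0}\Big]\ge-9\kappa-2\,\mathbb E\sum_he_h-5\alpha,$$
*where $\alpha$ is the conditional probability of an alarm at step $h_0$ or later.*

*Proof.* Let $Y_h=\varsigma(\sum_{h_0\le l<h}r_{i,l}+Q_h-Q_{h_0})$. Define $Y_h'$ in the same way, with $r_{i,h}+c_h(s_{h+1})$ in place of $Q_h$. By Assumption 1, all these variables lie in one interval of length $3$ that contains $0$.

If $p(b_h)<1$, then conditionally on play up to the choice of $b_h$, (1) gives
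$$\mathbb Ee^{\kappa Y_h'}\ge e^{\kappa Y_h-\kappa p(b_h)}\ge e^{\kappa Y_h}-2\kappa p(b_h).$$
Jensen's inequality gives $\mathbb E[e^{\kappa Y_{h+1}}\mid\mathcal F_h]\ge e^{\kappa Y_h'}-2\kappa e_h$.

Let $h_2$ be the earlier of $h_1$ and the first alarm from step $h_0$ on, where alarms ring before the outcome. The expected sum of $p(b_h)$ before $h_2$ is at most $\alpha$. Therefore
$$\mathbb Ee^{\kappa Y_{h_2}}\ge1-2\kappa\alpha-2\kappa\,\mathbb E\sum_he_h.$$
Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $\mathbb EY_{h_2}\ge-9\kappa-2\alpha-2\,\mathbb E\sum_he_h$. Finally, $\mathbb E|Y_{h_1}-Y_{h_2}|\le3\alpha$. ∎

Fix a deviation of player $i$. Couple it with obedient play until the first step $h_0$ at which it disobeys. If there is no such step, the two payoffs agree. Expectations below are restricted to the event $h_0\le H$.

Both plays are strategies over the answered experiments. Indeed, given $x$ and the action $a$ taken by $i$, the outcome is that of $[s_h,x,i,a]$.

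At step $h_0$, let $a$ be the recommendation and $a'$ the action played. Put $Q=q_i(x,a;c_{j_{h_0}})$ and $Q'=q_i(x,a';c_{j_{h_0}})$. Applying (4) at each step and summing,
$$\mathbb E[Q'-Q]\le HA\xi\le\kappa.\tag{6}$$

Let $\mathcal C_j$ be the value of $\mathcal C$ at the start of the successful round of level $j$. These sets grow with $j$, and
$$\|w_j-y_j(\mathcal C_j)\|\le\eta,\qquad v_j=y_{j-1}(\mathcal C_j).\tag{7}$$

*Obedient play.* Apply Lemma 6 with $\varsigma=1$, $c_h=c_{j_h}$, $h_1=H+1$ and $Q_{H+1}=0$. At $h=H$ the level is $1$ and the continuation vector is $0$, so there is no error.

For $h<H$, write $j=j_h$ and $j'=j_{h+1}$. Let $\tilde w$ equal $v_j$ on heads and $w_j$ on tails, so its mean is $c_j$. Since nobody failed in the recorded round, the expectation of $Q_{h+1}$ given $\mathcal F_h$ and the coin is at least $w_{j'}(s_{h+1})-(A+2)\xi$.

If the coin is tails and $j'=j$, then $w_{j'}=\tilde w$. In all other cases we use $j'\le j$, (7) and Lemma 5 to get
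$$w_{j'}\ge y_{j'}(\mathcal C_j)-\eta\ge y_{\tilde j_h}(\mathcal C_j)-\eta-S\mu_h/J\ge\tilde w-2\eta-S\mu_h/J.$$
The expected number of such cases is at most $\bar J+K\le2\bar J$. By (3), the expected sum of the errors $e_h$ is at most $H(A+2)\xi+4\bar J\eta+\kappa=3\kappa$. By Condition 1, $\mathbb E\alpha\le4\kappa$. Hence
$$\mathbb E\Big[\sum_{h\ge h_0}r^{\rm obey}_{i,h}-Q\Big]\ge-35\kappa.\tag{8}$$

*Deviating play.* Apply Lemma 6 with $\varsigma=-1$. Take $c_{h_0}=c_{j_{h_0}}$, which is at least $\bar c_{j_{h_0}}-\eta$ by (7), and $c_h=\bar c_{j_h}$ afterwards.

Stop at the first $h>h_0$ with $\bar y_{j_h}(s_h)=1$, and set $Q_h=1$ there. If there is no such step, stop at $H+1$ with $Q_{H+1}=0$. In either case $Q_{h_1}$ bounds the remaining reward.

During punishment, the action of $i$ is independent of $x$ given the past. So by (5), the expectation of $Q_{h+1}$ given $\mathcal F_h$ and the coin is at most $\bar y_{j_{h+1}}(s_{h+1})$. By Lemma 5 this is at most $\bar y_{\tilde j_h}(s_{h+1})+S\mu_h/J$. The mean of $\bar y_{\tilde j_h}$ over the coin is $\bar c_{j_h}$. The expected sum of the errors is thus at most $\eta+\kappa\le3\kappa$, and
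$$\mathbb E\Big[\sum_{h\ge h_0}r^{\rm dev}_{i,h}-Q'\Big]\le35\kappa.\tag{9}$$

By (6), (8) and (9), the deviation gains at most $71\kappa<\epsilon$. ∎

## 6 Lower Bound: Proof of Theorem 2

Notation in this section is independent of Section 5.

### 6.1 A Map with a Hidden Path

Let $n=\lceil1000\ln H\rceil$, and draw *nodes* $u_0,\dots,u_H$ independently and uniformly from $\{0,1\}^n$. Define
$$\operatorname{cor}(x,u)=\frac1n\sum_l(2x_l-1)(2u_l-1).$$
By Hoeffding's inequality, with probability $1-o(1)$ all pairs of distinct nodes have $|\operatorname{cor}|\le0.1$. Our family has one game for each such choice of nodes.

Let $\Gamma$ interpolate the nodes linearly, with $\Gamma(k)=u_k$, and be constant outside $[0,H]$. Put
$$\omega_k(x)=(\operatorname{cor}(x,u_k)-\tfrac14)_+,\qquad\hat\tau(x)=\frac{\sum_kk\,\omega_k(x)}{\sum_k\omega_k(x)}.$$
Suppose $\|x-\Gamma(\tau)\|\le1/20$ with $\tau\in[k,k+1]$. Then only $\omega_k$ and $\omega_{k+1}$ can be nonzero, and their sum is at least $0.1$. So $|\hat\tau(x)-\tau|\le1$. If $\tau=0$, then $\hat\tau(x)=0$.

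For $(x,z)\in[0,1]^n\times[0,1]$, let $r$ be its distance to the curve $\{(\Gamma(\tau),0)\}$. For $l=1,\dots,4$, let $\theta_l$ be $120r-l$ clipped to $[0,1]$. Define
$$F(x,z)=\Big((1-\theta_3)\,\Gamma(\hat\tau+2-4\theta_1)+\theta_3u_0,\ \ \min\{1,\hat\tau\}(\theta_2-\theta_4)\Big)$$
when $r<1/20$, and $F=(u_0,0)$ when $r\ge1/24$. The definitions agree on the overlap. By the preceding paragraph, $\hat\tau$ is locally Lipschitz with an absolute constant where it is used. So $F$ is $L$-Lipschitz for an absolute constant $L\ge1$.

**Lemma 7.** *Let $\ell\le H$, and suppose $\|y_t-F(y_{t-1})\|\le1/120$ for $t=1,\dots,\ell$, with $\ell\ge2$. Then for some $t\ge1$, the first $n$ coordinates of $y_t$ are within $1/120$ of a point $\Gamma(\tau)$ with $\tau\ge\ell/2-2$.*

*Proof.* Call $(\Gamma(\tau),0)$ *low at $\tau$*, and call $(\Gamma(\tau),z)$ with $0<z<1$ *raised at $\tau$*. Call a point *high* if its last coordinate is $1$.

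Every value of $F$ has one of these types. This is clear if $\theta_3\in\{0,1\}$. Otherwise $\theta_1=\theta_2=1$ and $\theta_4=0$, so the value is high if $\hat\tau\ge1$ and lies over $u_0$ if $\hat\tau<1$.

Let $v_t=F(y_{t-1})$.

- If $v_t$ is low at $\tau$, all $\theta_l$ vanish at $y_t$. So $v_{t+1}$ is low at a position at least $\min\{H,\tau+1\}$.
- If $v_t$ is high, then $v_{t+1}$ is low.
- If $v_t$ is raised at $\tau$ and $v_{t+1}$ is also raised, then $\hat\tau>0$ and $\theta_1=1$ at $y_t$. So $\tau>0$, and the new position is at most $(\tau-1)_+$.

The sequence therefore consists of some number $k$ of raised points, at most one high point, and then low points. If raised points occur, the first has position at least $k-2$. If low points occur, the last has position at least $\ell-k-2$. The claim follows. ∎

### 6.2 The Game

Fix a constant $\nu$ with $1/\nu$ an integer and $(4L+1)\nu\le1/120$. A *question* is a pair $(k,t)$ with $k\in[n+1]$ and $t\in\{\nu,2\nu,\dots,1\}$.

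There are two teams, numbered $0$ and $1$. For each question, each team has a *blocker*, an *up-bettor* with price $t+\nu$, and a *down-bettor* with price $1-t+\nu$. Each team thus has $B=2(n+1)/\nu$ bettors, and $m=3B$. Set
$$\phi=\frac{\nu^3}{B},\qquad\phi'=\frac{\phi}{100B^2},\qquad\epsilon=\frac{\phi\,\phi'^2}{20B},\qquad\lambda=\frac{\ln(1/\epsilon)}H.$$

The states are an initial waiting state, two audit states $g_0,g_1$, and an absorbing state. Rewards are paid only when the game *ends* by entering the absorbing state. They lie in $[0,1]$, so Assumption 1 holds. Unspecified payments are zero.

**Waiting state.** Each bettor chooses whether to *call*. One of the $2B$ bettors is selected uniformly.

- If it did not call, the game ends with probability $\lambda$, paying every bettor $1/2$. Otherwise the state is unchanged.
- If it called, play moves to its team's audit state with probability $1/2$. Otherwise the game ends, paying it $1/2-\phi'$ and every other bettor $1$.

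**State $g_e$.** Only the actions of team $e$ matter. Each blocker says *above*, which exposes its down-bettor, or *below*, which exposes its up-bettor. Each bettor bets or passes. One of the team's $B$ bettors is selected uniformly. Its bet is *executed* if it bets and is exposed.

- If no bet is executed, the game ends. The team's blockers get $1$. Its bettors get $1/2$, except that the selected bettor gets $1/2-\phi$ if it bet.
- If a bet is executed, play moves to $g_{1-e}$ with probability $\nu$. Otherwise the game ends. The selected bettor then gets $(1/2-\phi-\nu\cdot\text{price})/(1-\nu)$, and the team's other bettors get $1$.

The blockers' actions encode a point $y(\mathbf a)\in[0,1]^{n+1}$. Its $k$-th coordinate is $\nu$ times the number of questions $(k,t)$ answered "above". Whenever the game ends at $g_e$, the up-bettors of team $1-e$ for coordinate $k$ get $F_k(y(\mathbf a))$, and the corresponding down-bettors get $1-F_k(y(\mathbf a))$.

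### 6.3 Markov Equilibria Trace the Path

Fix a Markov $\epsilon$-correlated equilibrium $\pi$. Let $V_{e,h}$ be the mean of $F(y(\mathbf a))$ for $\mathbf a\sim\pi_h(\cdot\mid g_e)$, and let $\bar h=\lfloor1/(2\lambda)\rfloor$.

**Lemma 8.** *For $2\le h\le\bar h$ and $\mathbf a\sim\pi_h(\cdot\mid g_e)$, we have $\|y(\mathbf a)-V_{1-e,h+1}\|\le4\nu$ with probability at least $1-\nu$.*

*Proof.* Consider a bettor for the question $(k,t)$ at $g_e$ and step $h$. If selected, it expects $1/2$ from passing, $1/2-\phi$ from an unexecuted bet, and
$$1/2-\phi+\nu(W-\text{price})$$
from an executed bet. Here $W$ is its obedient value at $g_{1-e}$ and step $h+1$. Since $\pi$ is Markov, $W$ does not depend on the history.

Write $V$ for the $k$-th coordinate of $V_{1-e,h+1}$. An audit continues with probability at most $\nu$. So $W$ is within $\nu$ of $V$ for an up-bettor, and within $\nu$ of $1-V$ for a down-bettor. At $h=H$ we have $W=0$. Hence at every step, one of the two bettors of each question has $W\le\text{price}$. Designate one such bettor the *loser*.

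*Step 1: bets are rarely executed.* All probabilities in this step refer to obedient play and to the first audit step of the episode.

A bettor can deviate by passing at that step whenever it is the loser. So, for each team and question, the loser bets with probability at most $2B\epsilon/\phi$.

The blocker can deviate by exposing the loser. It gets $1$ if no bet is executed and expects at most $\nu$ otherwise. Hence
$$(1-\nu)\Pr(\text{exposed bettor bets})\le B\epsilon+2B\epsilon/\phi.$$
Let $X$ be the event that a bet is executed at the first audit step. There are $B$ pairs of a team and a question, and a given bettor is selected with probability $1/B$. So $\Pr(X)\le6B\epsilon/\phi$.

*Step 2: calls are rare.* Let $G_i$ be the event that, under obedient play, bettor $i$ calls and is selected. Its expected payoff restricted to $G_i$ is at most $(1/2-\phi'/2)\Pr(G_i)+\Pr(X\cap G_i)$.

Compare this with the deviation that never calls and otherwise obeys. The two plays can be coupled to have the same payoff outside $G_i$. Under the deviation, every way of leaving the waiting state pays $i$ at least $1/2$ in expectation, and the probability of never leaving is at most $(1-\lambda)^H\le\epsilon$. Therefore
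$$(\phi'/2)\Pr(G_i)\le2\epsilon+\Pr(X\cap G_i).$$
Summing over $i$ gives $\Pr(\bigcup_iG_i)\le20B\epsilon/(\phi\phi')=\phi'$. In particular, each bettor's obedient value is at most $1/2+\phi'$.

*Step 3: every early step can be audited.* Let a bettor of team $e$ call only at step $h-1$, bet at step $h$, and otherwise obey. It is selected at step $h-1$ with probability at least
$$\frac{(1-\lambda)^h-\phi'}{2B}\ge\frac1{8B}.$$
Let $P$ be the probability that $\pi_h(\cdot\mid g_e)$ exposes it. Conditionally on being selected at step $h-1$, it expects at least $1/2+\Delta$, where
$$\Delta=\frac12\Big(-\phi'+\frac{-\phi+\nu P\,(W-\text{price})}B\Big).$$
Every other way of leaving the waiting state pays at least $1/2$ in expectation. The equilibrium condition gives $\Delta\le8B(\phi'+2\epsilon)\le24B\phi'$, and so $\nu P(W-\text{price})\le2\phi$.

If $V\ge t+3\nu$, the up-bettor has $W-\text{price}\ge\nu$. The blocker then says "below" with probability at most $2\phi/\nu^2$. The case $V\le t-3\nu$ is symmetric. By a union bound over the $B/2$ questions, all questions with $|V-t|\ge3\nu$ are answered correctly with probability at least $1-\nu$. On that event, every coordinate of $y(\mathbf a)$ is within $4\nu$ of its target. ∎

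Put $y^h=V_{h\bmod2,\,h}$. Lemma 8 and the Lipschitz bound give $\|y^h-F(y^{h+1})\|\le(4L+1)\nu\le1/120$ for $2\le h\le\bar h$. Apply Lemma 7 to $y^{\bar h+1},y^{\bar h},\dots,y^3$. For some $h$ with $2\le h<\bar h$, the first $n$ coordinates of $y^{h+1}$ are within $1/120$ of a point $\Gamma(\tau)$ with $\tau\ge\bar h/2-3$.

Now draw one joint action from each of the $2H$ distributions $\pi_h(\cdot\mid g_e)$, and list the encoded points. By Lemma 8, with probability at least $1-\nu$,
$$\text{some listed point has correlation above }1/4\text{ with a node }u_k,\ k\ge\bar h/2-4.\tag{10}$$

### 6.4 Counting Episodes

Transitions do not depend on $F$, and each audit step reveals at most one value of $F$. An episode contains at most two audit steps in expectation. So a learner using $K\le H$ episodes can be simulated with at most $20K$ evaluations of $F$, except with probability $1/10$.

Suppose the $j$-th evaluation point has correlation at most $1/4$ with every $u_k$ for $k>4(j-1)$. Then it is not within $1/20$ of any segment $[u_k,u_{k+1}]$ with $k>4(j-1)$. The definition of $F$ shows that its value can be computed from $u_0,\dots,u_{4j}$.

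Consider a modified run that answers the $j$-th evaluation by this computation and stops after $20K$ evaluations. Its $j$-th point is independent of the nodes beyond $4(j-1)$, and its final list is independent of the nodes beyond $80K$.

A point has correlation above $1/4$ with an independent node with probability at most $e^{-n/32}$. There are $O(H^2)$ pairs of a point and a node to consider. So, with probability $1-o(1)$, the modified run agrees with the true one for the first $20K$ evaluations, and no listed point has correlation above $1/4$ with a node beyond $80K$.

If $80K<\bar h/2-4$, event (10) therefore has probability at most $1/10+o(1)$. A successful learner makes this probability at least $(1-\nu)/2-o(1)$. Hence $K=\Omega(\bar h)$. Since $B=\Theta(\log H)$, we have $\epsilon=\Theta(\log^{-8}H)$ and $\bar h=\Theta(H/\log\log H)$. ∎

## A Technical Lemmas

**Lemma 9.** *For arbitrary answers, $O(mA^2\log(1/\xi))$ queries at $s$ suffice to find a distribution $\sigma$ satisfying (4).*

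*Proof.* Let $D=mA^2$. A query $x$ has a regret vector $R(x)\in[-2,2]^D$, with entries $x_i(a)(q_i(x,a';c_i)-q_i(x,a;c_i))$.

For $z$ in the probability simplex $\Delta_D$, let $x_i$ be a stationary distribution of the continuous-time chain with rates $z(i,a,a')$. The balance equations give $\langle z,R(x)\rangle=0$, whatever the answer is.

Maintain a convex body, initially $\Delta_D$, and query the $x$ associated with its centroid. If $R(x)=0$, we are done. Otherwise $R(x)$ is not a constant vector, because its entries with $a=a'$ vanish. Keep the part of the body where $\langle\cdot,R(x)\rangle\ge0$.

By Grünbaum's theorem, a halfspace whose boundary passes through the centroid contains at most a $1-1/e$ fraction of the volume. So after $O(D\log(1/\xi))$ queries, the relative volume is below $(\xi/3)^D$.

Suppose no mixture of these queries satisfies (4). The minimax theorem then gives $z^*\in\Delta_D$ with $\langle z^*,R(x)\rangle>\xi$ for every queried $x$. The set $(1-\xi/3)z^*+(\xi/3)\Delta_D$ survives every cut and has relative volume $(\xi/3)^{D-1}$, a contradiction. ∎

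**Lemma 10.** *Every finite nonempty subset $G$ of a box $B\subset\mathbb R^S$ has a balanced point in $B$.*

*Proof.* Consider
$$\Phi(w)=\frac1{|G|}\sum_{g\in G}\|(g-w)_+\|+\frac1{S+1}\sum_sw(s).$$
Up to a bounded term, $\Phi(w)$ is the mean minus the minimum of $(0,w(1),\dots,w(S))$. So it tends to infinity with $\|w\|$ and has a minimizer $w$.

Slightly decreasing $w(s)$ cannot decrease $\Phi$. Hence at least a $1/(S+1)$ fraction of $G$ lies in the sector of $s$. In particular, $w(s)\le g(s)$ for some $g\in G$.

Slightly increasing all coordinates cannot decrease $\Phi$ either. Hence some $g\in G$ satisfies $g\le w$. Thus $w\in B$. ∎
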